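# The Price of Locality for And-Or Trees

Claude

*Autonomous unpublished manuscript*

**Abstract**

*An and-or tree combines independent probabilistic tests, each with a known cost. A strategy chooses tests until the value of the tree is determined. We call a strategy* local *if the work inside each rooted subtree follows one fixed plan. Outcomes elsewhere may decide when that plan advances, but not what it does next. Every linear strategy is local. We ask how much more the best local strategy can cost than an optimal one.*

*The answer changes sharply between depths three and four. For trees of depth at most three, some local strategy is within a factor 4 of optimal, whatever the costs. For unit-cost trees of depth four with $n$ nodes, the worst factor is $\exp\big((\log n)^{1/2+o(1)}\big)$. We prove a lower bound of $\exp(\Omega(\sqrt{\log n}))$ and an upper bound of $\exp(O(\sqrt{\log n\log\log n}))$. Thus no method that fixes a plan for each subtree can guarantee a polylogarithmic approximation beyond depth three, however much computation it uses.*

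*We also show that the best linear strategy can cost $n^{1-o(1)}$ times as much as the best local one. This raises the known gap of $n^{1/3-o(1)}$ between linear and optimal strategies to the largest possible exponent.*

**Keywords:** satisficing search, and-or tree, local strategy, commitment gap

## 1 Introduction

A lawyer must establish that her client owns a plot of land. She succeeds if a witness confirms the sale and she obtains the deed, either from the client's files or from the registry. She can also succeed through mediation, if the case is eligible for it, or by going to court:

$$\texttt{Owns}\iff\big(\texttt{Witness}\wedge(\texttt{Files}\vee\texttt{Registry})\big)\vee(\texttt{Eligible}\wedge\texttt{Mediation})\vee\texttt{Court}.$$

The tests `Witness` and `Files` cost 1 each, and succeed with probabilities $1/2$ and $1/4$. The test `Eligible` is free and succeeds with probability $1/2$. `Mediation`, `Registry` and `Court` are certain to succeed once paid for, and cost 16, 20 and 100.

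She would like to hand the witness and the deed to a clerk, with written instructions. She would then decide only when the clerk takes his next step.

No such instructions are optimal. If the case is eligible, the best plan starts with the files and has expected cost 15.25, against 15.5 for starting with the witness. If it is not eligible, the best plan starts with the witness and costs 59, against 59.5 for starting with the files. The clerk's first step should depend on an outcome outside his part of the tree.

Here the loss is small. This paper asks how large it can become when every subtree is delegated in this way. We call such strategies *local*, and we call the ratio between the best local cost and the optimal cost the *price of locality*.

### 1.1 Overview

Formal definitions appear in §2. In §3 we show that the price of locality is at most 4 for trees of depth three. In §4 we determine its order of growth at depth four, where it exceeds every power of $\log n$ but is smaller than every power of $n$. In §5 we compare local strategies with linear ones. The longer proofs are in the appendix.

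### 1.2 Related Work

Our starting point is the work of Greiner, Hayward, Jankowska and Molloy [GHJM06]. They show that Natarajan's depth-first algorithm [Nat86] is optimal up to depth two (see also [BÜ00]), and that depth-first and linear strategies can both be far from optimal at depth four. Their Siblings Theorem says that tests with a common parent can be ordered without regard to the rest of the tree.

They also show [GHJM06, §6.1] that the best first test of a larger subtree can change when a probability outside it changes. That example rules out exact optimality for plans computed from the subtree alone. It leaves open how well such plans can approximate the optimum. Our lower bound holds even when the plans are chosen with knowledge of the whole tree. Table 1 compares the results.

*Table 1: Worst ratio to the optimal cost, for unit-cost trees with $n$ nodes*

| Strategies | Depth | Ratio | Source |
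|---|---|---|---|
| depth-first | $\le2$ | $1$ | [BÜ00, GHJM06] |
| depth-first | $4$ | $n^{1-o(1)}$ | [GHJM06] |
| linear | $4$ | at least $n^{1/3-o(1)}$ | [GHJM06] |
| linear | $2k+2$ | at least $n^{k/(k+2)-o(1)}$ | Theorem 8 |
| linear | any | $n^{1-o(1)}$ | Theorem 8 |
| local | $3$ | at most $4$, for any costs | Theorem 5 |
| local | $4$ | $\exp((\log n)^{1/2+o(1)})$ | Theorems 6 and 7 |

Hellerstein, Kletenik, Liu and Witter [HKLW22] prove a nearly linear gap for *non-adaptive* strategies on and-or trees. Those strategies cannot skip irrelevant tests, so the bound does not extend to linear strategies. The good strategy in their example is itself a depth-first search.

Locality is a nested form of *commitment* in bandit superprocesses, where one fixes a policy for each of several independent decision processes and then interleaves them. Chawla, Christou, Harlev and Scully [CCHS24] and Chawla, Christou and Dang [CCD25] bound the resulting loss for selection problems with one layer of processes.

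Lemma 4 uses tools from this area: Whittle's integral [Whi80], the index rule for Markov chains [DTW03], and the local approximations of Scully and Doval [SD24, CCHS24]. We combine them with the doubling method familiar from minimum latency problems [BCC+94], and reprove what we need. The proof of Theorem 7 charges inspection costs to successes, in the manner of Kleinberg, Waggoner and Weyl [KWW16].

## 2 Definitions

An *and-or tree* $T$ has and-nodes and or-nodes, alternating along each path, and independent tests at its leaves. Each test has a positive cost and a success probability in $(0,1)$. We write $n$ for the number of nodes. The *depth* is the largest number of internal nodes on a root-to-leaf path. A *rooted subtree* consists of a node and all its descendants.

A node is *resolved*, and is *proved* true or false, once the tests performed determine its value. A *strategy* is a decision tree that performs tests until the root is resolved. A *partial strategy* may stop earlier and may toss coins.

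**Definition 1** *Let $\sigma$ be a strategy for a rooted subtree $f$. A strategy or partial strategy* **follows** *$\sigma$ if, on every assignment, the tests it performs in $f$ form an initial segment of the sequence performed by $\sigma$. A strategy is* **local** *if, in every rooted subtree, it follows some strategy for that subtree.* □

A strategy is *linear* if it goes through the tests in a fixed order, skipping those below a resolved node. We write $\mathrm{OPT}(T)$, $\mathrm{LOC}(T)$ and $\mathrm{LIN}(T)$ for the least expected costs of arbitrary, local and linear strategies.

**Observation 2** $\mathrm{OPT}(T)\le\mathrm{LOC}(T)\le\mathrm{LIN}(T)$.

**Proof:** Inside a rooted subtree $f$, a linear strategy behaves like the linear strategy given by the restricted order. The only difference is that it leaves $f$ for good when a proper ancestor of $f$ is resolved. □

The *R-ratio* of a test is the probability that it resolves its parent, divided by its cost. We use one earlier result.

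**Theorem 3 (Siblings Theorem [GHJM06, Theorem 20])** *Every and-or tree has an optimal strategy that never performs a test while a sibling test with a larger R-ratio remains unperformed.* □

Ties can be broken by perturbing the costs, since there are finitely many strategies. Also, an optimal strategy performs no test below a resolved node, since a coin toss could replace that test. So some optimal strategy follows a linear strategy in every rooted subtree of depth one.

### 2.1 Other Conventions

Exchanging true with false and "and" with "or" preserves all three costs. We may therefore assume that the root is an or-node.

As in [GHJM06], some examples use *sure* tests, which succeed with probability 1 but must still be performed. The three costs are continuous in the parameters of the tree, so sure and free tests can be replaced by ordinary ones with arbitrarily small effect.

## 3 Trees of Depth Three

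Up to depth two, some linear strategy is optimal [GHJM06], so locality costs nothing. The lawyer's tree shows that this fails at depth three. However, fixing plans for the children of the root is always cheap, even when plans lower in the tree have already been fixed.

**Lemma 4** *Suppose the tests of $T$ are partitioned among proper rooted subtrees, called units, and a strategy is fixed for each unit. Call a strategy admissible if it follows all of these. If some admissible strategy has expected cost $C$, then some admissible strategy of expected cost at most $4C$ also follows a fixed strategy in each child subtree of the root.* □

The plan for a child tries to prove it true with expected budgets that double. Each attempt is the best one for its budget.

**Theorem 5** *If $T$ has depth at most three, with arbitrary costs, then $\mathrm{LOC}(T)\le4\,\mathrm{OPT}(T)$.*

**Proof:** Take as units the tests that are children of the root, and the subtrees rooted at its grandchildren. Each unit has depth at most one. By Theorem 3, some optimal strategy follows a fixed strategy in every unit. Lemma 4 now gives a local strategy. □

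## 4 Trees of Depth Four

### 4.1 A Lower Bound

One might hope to apply Lemma 4 at every level and lose only a constant factor each time. This already fails at the next level.

**Theorem 6** *There are arbitrarily large unit-cost trees of depth four with*
$$\mathrm{LOC}(T)\ \ge\ \exp\big(\Omega(\sqrt{\log n})\big)\cdot\mathrm{OPT}(T).\qquad\square$$

The tree is a disjunction of many copies of $(\bigvee_aG_a)\wedge(\bigvee_aH_a)$, where each $G_a$ and $H_a$ is a conjunction of groups of tests. The groups have geometrically increasing sizes.

Together, $G_a$ and $H_a$ have one group of each size. A small group then fails often enough to offset the cost of the next larger one. For $b\ne a$, the pair $G_b,H_a$ is just as likely to be true. But below some size it has one group too few, which makes it much more expensive to examine.

Cheap tests reveal which $H_a$ is still possible, and an unrestricted strategy goes straight to $G_a$. A local strategy must search for $G_a$ in an order that ignores this information. There are $2^k$ indices $a$ in a tree of size $2^{O(k^2)}$, which explains the square root.

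### 4.2 An Upper Bound

This construction is close to the worst possible.

**Theorem 7** *Every unit-cost tree of depth at most four satisfies*
$$\mathrm{LOC}(T)\ \le\ \exp\big(O(\sqrt{\log n\log\log n})\big)\cdot\mathrm{OPT}(T).\qquad\square$$

We cut each bottom conjunction into stages of geometrically increasing length and round the success probabilities of the stages. Few classes of conjunctions remain. A fixed plan for their parent can then share its effort among all the classes.

The main difficulty is that a proof of the root may use a great many conjunctions, so rounding errors could accumulate. We show that a proof spoiled by rounding can almost always be repaired cheaply.

## 5 Linear Strategies

At depth four, linear strategies can lose a factor $n^{1/3-o(1)}$ [GHJM06, Theorem 18], while local strategies lose only $n^{o(1)}$. Nesting the construction behind that theorem separates the two classes almost completely.

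**Theorem 8** *For each fixed $k\ge1$ there are arbitrarily large unit-cost trees of depth $2k+2$ with $\mathrm{LIN}(T)\ge n^{k/(k+2)-o(1)}\,\mathrm{LOC}(T)$. With unrestricted depth, the factor can be $n^{1-o(1)}$.* □

With unit costs, every strategy costs between 1 and $n$. So the last exponent cannot be improved.

## 6 Conclusions

**Future Work:** Theorem 6 gives a lower bound for every depth limit of four or more, but our upper bounds stop at depth four. We do not know whether the price of locality is $n^{o(1)}$ at every fixed depth, or whether it is polynomial when depth is unrestricted. At depth four, a factor $\sqrt{\log\log n}$ remains in the exponent. Our upper bounds prove that good local strategies exist; we do not claim to find them in polynomial time.

**Contributions:** Local strategies guarantee a constant-factor approximation exactly when the depth is limited to three or less. At depth four, with unit costs, their worst loss is $\exp((\log n)^{1/2+o(1)})$. To do better, a strategy must let outcomes in one subtree change the order of work in another. Linear strategies, which fix a single order for the whole tree, can lose a nearly linear factor.

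## A Proofs

### Proof of Lemma 4

We use one identity repeatedly. Let $D$ be continuous, piecewise linear and eventually constant on $[0,\infty)$, with $D(0)=0$. Let $Q$ be non-increasing with values in $[0,1]$. Put $y_a=\sup(\{0\}\cup\{y:Q(y)>a\})$, which may be infinite. Writing $Q(y)=\int_0^1\mathbf 1[Q(y)>a]\,da$ gives

$$\int_0^\infty Q(y)D'(y)\,dy=\int_0^1D(y_a)\,da.\tag{1}$$

Consider a child $F$ of the root, at any point of an admissible evaluation. For $y\ge0$, let $U_F(y)$ be the maximum of

$$y\Pr(F\text{ ends up proved true})-E[\text{further cost}]$$

over admissible partial continuations inside $F$. This function is convex and piecewise linear, with $U_F(0)=0$. Its slope lies in $[0,1]$ and eventually equals the conditional probability that $F$ is true. Define

$$\Phi=\int_0^\infty\Big(\prod_F\big(1-U_F'(y)\big)-\Pr(\text{root false}\mid\text{outcomes so far})\Big)\,dy.$$

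Then $\Phi=0$ once the root is resolved.

**Claim 1:** *The initial value of $\Phi$ is at most $C$.*

**Proof:** Consider an admissible test of cost $c$ in $F$, and let $D(y)$ be the expected increase it causes in $U_F(y)$. Performing this test first is one possible continuation, so $D\le c$.

The conditional probability that the root is false is unchanged in expectation. Hence the expected decrease of $\Phi$ is $\int QD'$, where $Q=\prod_{G\ne F}(1-U_G')$. By (1), this is at most $c$. Sum over the tests of the given strategy. □

Now fix an admissible strategy $\sigma_F$ for every child. Define $U^\sigma_F$ and $\Phi^\sigma$ as above, allowing only continuations that follow $\sigma_F$.

**Claim 2:** *Some strategy following all the $\sigma_F$ has expected cost equal to the initial value of $\Phi^\sigma$.*

**Proof:** Always advance an unresolved child with the least threshold $\theta_F=\max\{y:U_F^\sigma(y)=0\}$. Let its next test cost $c$. For $y>\theta_F$, the best continuation begins with this test, so $D=c$ on $[\theta_F,\infty)$. By the choice of $F$, we have $Q=1$ on $[0,\theta_F)$. So (1) shows that $\Phi^\sigma$ decreases by exactly $c$ in expectation. □

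It remains to choose the $\sigma_F$. For each integer $i$, let $\pi_i$ be an admissible partial strategy for $F$ that maximizes the probability of proving $F$ true, subject to expected cost at most $2^i$. At the first $i$ for which $2^i$ covers the total cost of $F$, take $\pi_i$ to be a complete strategy and end the sequence.

Let $\sigma_F$ run the $\pi_i$ in increasing order, reusing known outcomes and stopping when $F$ is resolved. As $i\to-\infty$, the probability that $\pi_i$ performs a test is $O(2^i)$, so almost surely only finitely many of them act. For fixed coins, $\sigma_F$ is an admissible strategy. Use independent coins for different children.

Suppose an admissible partial strategy for $F$ has expected cost $c\in(2^{i-1},2^i]$. Stopping $\sigma_F$ after $\pi_i$ succeeds at least as often, at expected cost at most $2^{i+1}<4c$. Averaging over the coins, at the initial state we get

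$$\widetilde U_F(y):=\tfrac14E\,U_F^\sigma(4y)\ \ge\ U_F(y).$$

By independence and a change of variable, $\frac14E\,\Phi^\sigma$ is the integral defining $\Phi$ with each $U_F$ replaced by $\widetilde U_F$. Make these replacements one at a time. By (1) with $D=\widetilde U_F-U_F\ge0$, none increases the integral. Thus $E\,\Phi^\sigma\le4C$. Fix coins with $\Phi^\sigma\le4C$ and apply Claim 2. □

### Proof of Theorem 6

**The tree.** Let $k$ be a large power of two, and put

$$\Delta=2^k,\qquad A=\Delta^2,\qquad s=A^{-4k-1},\qquad N=k^3/s.$$

A *group of level $j$* consists of $\ell_j=\Delta A^j$ tests, each with success probability $A^{-1/\ell_j}$. The group is true if all its tests are, which has probability $1/A$.

For $a\in\{0,1\}^k$, define $S_a\subseteq\{1,\dots,4k\}$ as follows. For each $i$, it contains $4i-3$ and $4i$ if $a_i=0$, and it contains $4i-2$ and $4i-1$ if $a_i=1$. Using fresh tests throughout:

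- $G_a$ is the conjunction of one group of each level in $\{0\}\cup S_a$.
- $H_a$ is the conjunction of one group of each level in $\{1,\dots,4k\}\setminus S_a$, together with a *selector* test of success probability $1/\Delta$.

Let $T$ be the disjunction of $N$ copies of $(\bigvee_aG_a)\wedge(\bigvee_aH_a)$. It has depth four, and $\log n=\Theta(k^2)$. Each pair $(G_b,H_a)$ contains $4k+1$ groups, which are all true with probability $s$.

**A good strategy.** Visit the copies in turn. In each, perform all the selectors. If some selector succeeds, choose one, say that of $H_a$. Evaluate the groups of $G_a$ and $H_a$ in order of level, stopping at the first failure.

A visit has expected cost at most $\Delta+\sum_{j=0}^{4k}A^{-j}\ell_j=(4k+2)\Delta$. It proves the root true with probability at least $s/2$. All visits fail with probability at most $e^{-k^3/2}$, and we then finish arbitrarily. Hence

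$$\mathrm{OPT}(T)\le2(4k+2)\Delta/s+ne^{-k^3/2}=O(k\Delta/s).$$

This also shows that the root is false with probability $o(1)$.

**Local strategies.** Fix a local strategy and stop it after $B=A/(sk^9)$ tests. We show that it proves the root true with probability $o(1)$. To prove the root true, it must prove both members of some pair $(G_b,H_a)$ in one copy.

Put $u_j=\ell_j/(2k)$. We use the following bound.

> $(*)$ Consider $q$ groups, of which $m$ have level below $j$. If at most $u_j$ of their tests have been performed, the conditional probability that all $q$ are true is at most $2A^{m-q}$.

To see this, bound the probabilities of the $m$ low groups by 1. Each test performed in the others raises their joint probability by a factor of at most $A^{1/\ell_j}$, and $A^{u_j/\ell_j}=2$.

**Claim 1:** *The probability of proving a pair with $b\ne a$ is $o(1)$.*

**Proof:** Choose $i$ with $a_i\ne b_i$. The pair has $4i-3$ groups of level below $4i-3$. If $b_i=1$, its next levels are $4i-2,4i-2,4i-1,4i-1$, and we take $j=4i-2$. If $b_i=0$, they are $4i-3,4i-3,4i,4i$, and we take $j=4i$. In both cases exactly $j-1$ groups have level below $j$, and some group has level $j$.

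Apply $(*)$ at the moment the pair receives its $u_j$-th test. The probability of proving the pair is at most

$$2sA^{j-1}\Pr(\text{it receives at least }u_j\text{ tests})\ \le\ \frac{4ks}{\Delta A}\,E[\text{number of tests it receives}].$$

Each test belongs to at most $\Delta$ pairs. Summing over pairs and copies gives at most $4ksB/A=4/k^8$. □

Put $w=A/k^5$, so that $w\le u_1$. In each copy, our strategy follows a fixed strategy for $\bigvee_aG_a$. Call $G_a$ *early* if this fixed strategy, run alone on the same assignment, spends at least $u_0$ of its first $w$ tests on $G_a$.

**Claim 2:** *With probability $1-o(1)$, no copy has an early $G_a$ with both $G_a$ and $H_a$ true.*

**Proof:** Apply $(*)$ with $j=0$ when $G_a$ receives its $u_0$-th test. This gives

$$\Pr(G_a\text{ early and true})\le2A^{-2k-1}\Pr(G_a\text{ early}).$$

The event on the left is independent of $H_a$, which is true with probability $A^{-2k}/\Delta$. A copy has at most $w/u_0$ early terms. So the total probability is at most $N(w/u_0)(2s/\Delta)=4/k$. □

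**Claim 3:** *The probability of proving a pair $(G_a,H_a)$ with $G_a$ not early is $o(1)$.*

**Proof:** The probability that some copy has at least $k^3$ true selectors is at most $N/(k^3)!=o(1)$. Condition on selector values for which this does not happen.

Proving a pair takes more than $w$ tests in its copy. Consider the moment when a copy receives its $w$-th test. By locality, any $G_a$ that is not early has received fewer than $u_0$ tests.

Take any $a$ whose selector is true and whose $G_a$ has received fewer than $u_0$ tests. Apply $(*)$ to $G_a$ with $j=0$, and to the groups of $H_a$ with $j=1$. The conditional probability that both are true is at most $4s$.

At most $B/w$ copies receive $w$ tests. So the total probability is at most $(B/w)\,k^3\cdot4s=4/k$. □

The strategy therefore needs more than $B$ tests with probability $1-o(1)$. Thus $\mathrm{LOC}(T)\ge B/2$ for large $k$, and

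$$\mathrm{LOC}(T)/\mathrm{OPT}(T)=\Omega(2^k/k^{10})=\exp\big(\Omega(\sqrt{\log n})\big).\qquad\square$$

### Proof of Theorem 7

Allowing nodes with one child, write $T$ as a disjunction of *branches* $F$. Each branch is a conjunction of *blocks* $g$, each block is a disjunction of *terms* $X$, and each term is a conjunction of tests. We may assume that $n$ is large. Put

$$L=\ln n,\qquad A=\big\lceil e^{\sqrt{L\ln L}}\big\rceil,\qquad K=\lceil\log_An\rceil,\qquad\varepsilon=L^{-3}.$$

**Stages.** By Theorem 3, some optimal strategy uses a fixed order inside every term. In this order, the first test of a term is its stage 0. The tests in positions $A^{j-1}+1,\dots,A^j$, as far as they exist, form its stage $j$. A term has at most $K+1\le L$ stages.

A *move* on an unresolved term performs its next stage, in order, until a test fails or the stage ends. We *charge* $A^j$ for stage $j$, which is at least the actual cost. All stages together have charge at most $2An\le n^2$.

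From now on, partial strategies act by moves. A *state* records which moves have been made and whether they succeeded.

Imitate the optimal strategy by making a move whenever it enters a new stage. The position of the failure within a failed stage can be simulated with coins. If the optimal strategy performs $u$ tests in a term, the charge there is at most $2Au$. We obtain a randomized strategy $\xi^*$ whose charge $C^*$ satisfies

$$E\,C^*\le2A\cdot\mathrm{OPT}(T).\tag{2}$$

**Classes.** For a stage with success probability $p$, let $p'=0$ if $p<n^{-3}$, and let $p'=\min(p,1-n^{-3})$ otherwise. Let $\hat p$ be the largest number at most $p'$ that is zero or has odds $\hat p/(1-\hat p)$ equal to an integer power of $1+\varepsilon/L$. There are $O(L^5)$ possible values of $\hat p$, and

$$p'\Big(1-\frac\varepsilon L(1-p')\Big)\le\hat p\le p'\le p.\tag{3}$$

The *class* of an unresolved term is the list of charges and values $\hat p$ of its remaining stages. There are $L^{O(K)}$ classes.

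**The plan for a block.** Let $\mathcal Y$ be the set of powers of two in $[1,n^3]$. For a block $g$ in a given state and $y\in\mathcal Y$, let $V_y$ be the maximum of

$$y\Pr(g\text{ ends up proved false})-E[\text{further charge}]$$

over partial strategies inside $g$. The *menu* of an unresolved block contains:

- for each class present in the block, a move on one term of that class;
- for each $y$ with $V_y>0$, the first move of a deterministic partial strategy attaining $V_y$.

The menu depends only on the state of the block. Its size is at most some $r=\exp(O(\sqrt{L\ln L}))$.

A *step* in the block makes a random move from its menu, with probabilities inversely proportional to the charges. For every menu move $\mu$, of charge $c(\mu)$, we then have

$$E[\text{charge of the step}]\le r\,c(\mu)\Pr(\text{the step makes move }\mu).\tag{4}$$

Call a partial strategy *committed* if it acts only by taking steps.

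In Claims 1–3, everything starts from an arbitrary state in which the root is unresolved. We let $\pi$ be a partial strategy whose charge never exceeds $t$, where $1\le t\le2n^2$. Fixing its coins, we may take $\pi$ to be deterministic.

**Claim 1:** *If $\pi$ proves the root false with probability at least $1/4$, then a committed partial strategy does so with probability at least $1/8$, at expected charge $O(rLt)$.*

**Proof:** No move decreases $V_y$ in expectation, because a partial strategy can reuse the outcome for free. The menu move for $y$ increases $V_y$ in expectation by exactly its charge. By (4), while $V_y>0$, the expected charge of a step is at most $r$ times the expected increase of $V_y$.

To *run $g$ at price $y$*, take steps until $g$ is proved false or $V_y=0$. The final value of $V_y$ is $y$ in the first case and 0 in the second. Hence

$$E[\text{charge of the run}]\le r\,y\Pr(\text{the run proves }g\text{ false}).\tag{5}$$

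To process a branch $F$, go through $y\in\mathcal Y$ in increasing order. Run each block at price $y$, and stop as soon as one is proved false. Let $Y_F$ be the price at which this happens. Put $Y_F=0$ if $F$ is false at the start, and $Y_F=2\max\mathcal Y$ if it is never proved false.

The committed strategy processes the branches in turn. It quits if the next price, added to the values $Y_F$ of the finished branches, would exceed $40Lt$. By (5), its expected charge is at most $40rLt$. Since $40Lt<\max\mathcal Y$, it succeeds whenever $\sum_FY_F\le40Lt$.

Now run $\pi$ on the same assignment. Let $\mathcal E$ be the event that it proves the root false, and let $c_F$ be its expected charge in $F$.

Condition on the record of processing $F$ through price $y$, and suppose $Y_F>y$. Every block $g$ of $F$ then has $V_y=0$. Given the outcomes outside $g$, the moves of $\pi$ in $g$ beyond this record form a partial strategy for $g$. So the conditional expected charge of $\pi$ in $g$ is at least $y$ times the conditional probability that $\pi$ proves $g$ false. Summing over blocks gives

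$$y\Pr(\mathcal E,\ Y_F>y)\le c_F.$$

Also $\Pr(\mathcal E,\ Y_F>0)\le c_F$, as every charge is at least 1. Since $Y_F=\mathbf 1[Y_F>0]+\sum_{y\in\mathcal Y}y\,\mathbf 1[Y_F>y]$, we obtain

$$E\Big[\mathbf 1_{\mathcal E}\sum_FY_F\Big]\le(|\mathcal Y|+1)\,t\le5Lt.$$

By Markov's inequality, $\sum_FY_F\le40Lt$ with probability at least $1/4-1/8$. □

For proofs of truth we pass through the *rounded tree*, in which each remaining stage succeeds with probability $\hat p$.

**Claim 2:** *If $\pi$ proves the root true with probability at least $1/4$, then some partial strategy of charge $O(Lt)$ does so in the rounded tree with probability at least $1/8$.*

**Proof:** Let $x$ assign outcomes to the remaining stages with probabilities $p'$. Since $|p-p'|\le n^{-3}$, the strategy $\pi$ succeeds on $x$ with probability at least $1/4-n^{-2}$. Obtain $\hat x$ from $x$ by independently turning each success into a failure with probability $1-\hat p/p'$. Then $\hat x$ has the rounded distribution.

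For an unresolved term $X$, let $P_X$ be its probability of being true in $x$. Let $c_X$ be the expected charge of evaluating it on $x$. Its *index* is $\gamma_X=c_X/P_X$, or $\infty$ if $P_X=0$. Each of its stages has $1-p'\le1-P_X$. So by (3), a term that is true in $x$ becomes false in $\hat x$ with probability at most $\varepsilon(1-P_X)$.

Let $Z_g$ be the least index of a term of $g$ that is true in $x$, or $\infty$ if there is none. Define $\hat Z_g$ in the same way from $\hat x$, using the same indices. For blocks already proved true, put $Z_g=\hat Z_g=0$. The proof has three parts.

*(i) $\pi$ finds a branch with small indices.* Let $P_X>0$. The event that $\pi$ performs a given stage of $X$ requires the earlier stages of $X$ to succeed, and otherwise depends only on outcomes outside $X$. Its probability is therefore at least

$$\Pr(\text{the earlier stages succeed})\cdot\Pr(\pi\text{ proves }X\text{ true})/P_X.$$

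Summing over stages, the expected charge of $\pi$ in $X$ is at least $\gamma_X\Pr(\pi\text{ proves }X\text{ true})$. So the indices of all terms that $\pi$ proves true have expected sum at most $t$. By Markov's inequality, with probability at least $3/16-o(1)$, it proves true a branch $F$ with $\sum_{g\in F}Z_g\le16t$.

*(ii) The indices stay small after rounding.* Put $B=32t$, and define

$$w_g=\min(1,Z_g/B),\qquad\hat w_g=\min(1,\hat Z_g/B),\qquad d_g=E[\hat w_g-w_g\mid x].$$

We have $0\le d_g\le\varepsilon$, since nothing changes unless the best true term becomes false.

Fix $u\ge0$ and a block not already proved true. Let $\delta=\Pr(Z_g>u)=\prod(1-P_X)$, where the product is over its terms of index at most $u$. Then

$$\Pr(\hat Z_g>u)\le\prod(1-P_X)(1+\varepsilon P_X)\le\delta^{1-\varepsilon}\le(1+6\varepsilon L)\,\delta+n^{-2}.$$

For the last inequality, treat $\delta\ge n^{-3}$ and $\delta<n^{-3}$ separately. Integrating over $u\in[0,B]$ gives $E\,d_g\le6\varepsilon L\,E\,w_g+n^{-2}$.

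For a branch, write $W=\sum_gw_g$ and $D=\sum_gd_g$. Both $W$ and $D/\varepsilon$ are sums of independent variables in $[0,1]$. For any such sum $S$, Chernoff's bound shows that each of the events $S>2E\,S+2L$ and $S<\frac12E\,S-2L$ has probability at most $n^{-2}$. So with probability $1-o(1)$, every branch satisfies

$$D\le2E\,D+2\varepsilon L\le12\varepsilon L\,(2W+4L)+2/n+2\varepsilon L.$$

The branch found in (i) is determined by $x$ and has $W\le1/2$. For this branch the bound gives $D=O(1/L)$. By Markov's inequality conditional on $x$, it has $\sum_g\hat w_g<1$ with probability $1-O(1/L)$. Thus, with probability at least $3/16-o(1)$, the branch found by $\pi$ satisfies $\sum_g\hat Z_g<B$.

*(iii) Such a branch can be proved cheaply.* Define the *repair* of a branch on $\hat x$ as follows. In each block not true at the start, evaluate the terms in order of index until one is true. Quit if the block has no term left, or if the next index plus the indices of the true terms found so far exceeds $B$. The repair proves the branch true whenever $\sum_g\hat Z_g<B$.

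Evaluating $X$ on $\hat x$ has expected charge at most $c_X\le2\gamma_X\Pr(X\text{ true in }\hat x)$. The indices of the true terms found sum to at most $B$. So, between any two evaluations, the expected remaining charge is at most $2B$.

A single evaluation has charge at most $\gamma_X\le B$, because $c_X$ is at least $P_X$ times the total remaining charge of $X$. Repeated use of Markov's inequality now shows that the repair's charge exceeds $5iB$ with probability at most $2^{-i}$. Take $i=\lceil3L\rceil$. With probability $1-o(1)$, the repair of every branch has charge at most $5iB$.

The required strategy first simulates $\pi$. After each move, it draws the value of $x$ from its conditional distribution given the observed value of $\hat x$. In a term already false in $\hat x$, it draws further values of $x$ without making moves. It then repairs the branch that $\pi$ found, reusing known outcomes, and quits rather than exceed total charge $t+5iB$. It succeeds with probability at least $3/16-o(1)\ge1/8$. □

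**Claim 3:** *Suppose a partial strategy $\hat\pi$ proves the root of the rounded tree true with probability $q$, at expected charge $c$. Then a committed partial strategy proves the real root true with probability at least $q$, at expected charge at most $rc$.*

**Proof:** Keep a queue of bits for every block $g$ and class $\tau$. Each real move on a class-$\tau$ term of $g$ appends one bit to this queue. The bit is 1 if the stage succeeds and an independent coin of bias $\hat p/p$ also succeeds. Whatever the past and whichever term was used, it is 1 with the probability $\hat p$ specified by $\tau$.

We may therefore regard the queues as revealing independent sequences of independent bits, drawn in advance. In that description, a real stage succeeds if its bit is 1, and otherwise succeeds with probability $(p-\hat p)/(1-\hat p)$.

Simulate $\hat\pi$. When it requests a move on a class-$\tau$ term of $g$, answer with the first unread bit of that queue. If there is none, take steps in $g$ until one appears. If the real block has been proved true, instead read the next bit of the sequence without making a move. The simulated run has exactly the distribution of $\hat\pi$ on the rounded tree.

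We check that, while we wait for a bit, the real block contains an unresolved term of class $\tau$. In either run, the number of such terms is

$$\text{initial number}+\text{successful moves leading into class }\tau-\text{moves on class }\tau.$$

The initial numbers agree. The last quantities agree because the queue has no unread bit. The middle quantity is at least as large in the real run, since each 1 read so far in this block came from a real success. The simulated count is positive, so the real count is too.

Hence a move on class $\tau$ is on the menu throughout the wait. Summing (4) over the steps, the wait has expected charge at most $r$ times the charge of the requested move.

Finally, suppose the simulated run proves a block true. It has then read a 1 for a class with a single remaining stage. Either that bit came from a real success, which proved the real block true, or the real block was true already. So a simulated proof of the root gives a real one. □

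**Completing the strategy.** Call a state *$t$-good* if the root is unresolved and some partial strategy of charge at most $t$ resolves it with probability at least $1/2$. One of the two values is then proved with probability at least $1/4$. So Claims 1–3 give a committed *attempt* that resolves the root with probability at least $1/8$, at expected charge $O(rLt)$.

Run phases $t=1,2,4,\dots$. In phase $t$, make attempts as long as the current state is $t$-good. If reached, this phase has expected charge $O(rLt)$. Every unresolved state is $t$-good once $t\ge n^2$, so no phase has $t>2n^2$.

Suppose phase $2t$ is reached. The current state is not $t$-good. Conditional on the history, $\xi^*$ run on the same assignment must therefore have $C^*>t$ with probability at least $1/2$. So phase $2t$ is reached with probability at most $2\Pr(C^*>t)$. The total expected charge is

$$O(rL)\Big(1+\sum_{t=1,2,4,\dots}t\Pr(C^*>t)\Big)=O(rL)\,E\,C^*.$$

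We can draw the menu choice for every state of every block in advance, since no state recurs after a step. Fix these choices and all other coins so that the expected charge does not increase. Each block now follows a fixed strategy, and that strategy follows the fixed order in each term.

Apply Lemma 4 with the blocks as units. The resulting strategy is local. By (2), its expected cost is

$$O(rLA)\cdot\mathrm{OPT}(T)=\exp\big(O(\sqrt{L\ln L})\big)\cdot\mathrm{OPT}(T).\qquad\square$$

### Proof of Theorem 8

Let $m$ be large, let $1\le k\le\ln m$, and put $r=\lceil m\ln^3m\rceil$. Let $F_0$ be a conjunction of $m$ sure tests. Let $F_j$ be the disjunction of $r$ copies of

$$(x\vee Y)\wedge F_{j-1},$$

where $x$ is a test with success probability $1/m$ and $Y$ is a conjunction of $m^{j+1}$ sure tests. Take $T=F_k$, merging adjacent and-nodes. Its depth is $2k+2$, and induction gives $r^km^2\le n\le6kr^km^2$.

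**A local strategy.** In $F_j$, perform the tests $x$ of the copies until one succeeds, and then evaluate that copy's $F_{j-1}$ recursively. If this does not resolve $F_j$, finish the copies one at a time. Within a copy, the order is always $x$, then $F_{j-1}$, then $Y$ from left to right if needed. So the strategy is local.

The expected number of tests $x$ in one such search is at most $m$. The probability that one of the $k$ searches on the way down fails is at most $ke^{-\ln^3m}=o(1/n)$. Hence $\mathrm{LOC}(T)\le(k+2)m$.

**Linear strategies.** Put $\kappa_j=m^{j+1}/(2\cdot4^j)$.

**Claim:** *Run any sequence of distinct tests of $F_j$, with skipping. Its expected cost is at least $\kappa_j$ times its probability of proving $F_j$ true.*

**Proof:** This is clear for $j=0$. For $j\ge1$, first consider one copy of $(x\vee Y)\wedge F_{j-1}$ on its own. Both conjuncts are true with probability 1, so neither causes a test of the other to be skipped.

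If the sequence contains all of $Y$, then all of $Y$ is performed whenever $x$ is false. The expected cost is then at least $m^{j+1}/2\ge4\kappa_j$. Otherwise, proving the copy requires $x$ to succeed, independently of $F_{j-1}$. By induction, the expected cost is then at least $m\kappa_{j-1}=4\kappa_j$ times the success probability.

Now consider $F_j$. For a prefix of the sequence, let $c_i$ and $s_i$ be the expected cost and success probability in copy $i$ on its own. We have shown that $c_i\ge4\kappa_js_i$. Take the shortest prefix with $\sum_is_i\ge1/2$, or the whole sequence if there is none.

Before any test of this prefix, the probability that another copy has been proved true is below $1/2$. This event can be decided from the other copies alone, so it is independent of the copy containing the test. The expected cost is therefore at least $\frac12\sum_ic_i\ge2\kappa_j\sum_is_i$.

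If $\sum_is_i\ge1/2$, this is at least $\kappa_j$. Otherwise the prefix is the whole sequence, whose success probability is at most $\sum_is_i$. The claim follows in both cases. □

A linear strategy proves $T$ true with probability 1, so $\mathrm{LIN}(T)\ge\kappa_k$. Thus

$$\frac{\mathrm{LIN}(T)}{\mathrm{LOC}(T)}\ge\frac{(m/4)^k}{2(k+2)}.$$

For fixed $k$ we have $n=m^{k+2+o(1)}$, and the ratio is at least $n^{k/(k+2)-o(1)}$. For $k=\lfloor\ln m\rfloor$ we have $n=m^{k(1+o(1))}$, and the ratio is $n^{1-o(1)}$. □
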